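# The unit-step affine-scaling CBB method at degenerate minimizers: a sharp condition number threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine-scaling cyclic Barzilai–Borwein (CBB) method of Hager, Mair and Zhang needs no line search near a nondegenerate minimizer that satisfies the second-order sufficient condition, however ill conditioned the problem is. We ask what remains of this result under degeneracy. Suppose that the Hessian, restricted to the variables whose gradient components vanish, is positive definite with condition number $\kappa$. If $\kappa\le2$, then the unit-step method is locally R-linearly convergent for every cycle length. The constant 2 cannot be increased. For each $\kappa>2$ and each sufficiently large cycle length $m$, there is a strictly convex quadratic in $O(m)$ variables, with condition number at most $\kappa$, on which the method diverges from points arbitrarily close to the minimizer. The growth factor per iteration can be made to approach $\kappa-1$ as $m$ increases. With large condition numbers, two variables and one degenerate bound suffice for divergence on an open set of starting points, for every $m\ge1$.

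**Keywords** Affine-scaling · Cyclic Barzilai–Borwein method · Degeneracy · Local convergence · Condition number

**Mathematics Subject Classification** 90C30 · 90C20 · 65K05

## 1 Introduction

We study the local behavior of an interior point method for the problem

$$\min\{f(\mathbf x):\mathbf x\ge\mathbf l\},\tag{1.1}$$

where $\mathbf x\in\mathbb R^n$ and $l_i=-\infty$ is allowed. Let $\mathbf g=\nabla f$. Starting from distinct interior points $\mathbf x_0$ and $\mathbf x_1$, the unit-step AS_CBB method of Hager, Mair and Zhang [8] computes

$$\mathbf x_{k+1}=\mathbf x_k+\mathbf d_k,\qquad d_{ki}=-\frac{g_i(\mathbf x_k)}{\lambda_k+g_i^+(\mathbf x_k)/(x_{ki}-l_i)}.\tag{1.2}$$

The parameter $\lambda_k$ is a Barzilai–Borwein (BB) quotient [1] that is held fixed for a cycle of $m$ iterations. If $m$ divides $k$, then

$$\lambda_{k+1}=\dots=\lambda_{k+m}=\max\left\{\lambda_0,\frac{(\mathbf x_{k+1}-\mathbf x_k)^{\mathsf T}(\mathbf g(\mathbf x_{k+1})-\mathbf g(\mathbf x_k))}{\|\mathbf x_{k+1}-\mathbf x_k\|^2}\right\},\tag{1.3}$$

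where $\lambda_0>0$ is a safeguard.

The main local result of [8] concerns a nondegenerate minimizer $\mathbf x^*$ at which the second-order sufficient condition holds. For small $\lambda_0$, there are constants $c$ and $\gamma<1$ such that

$$\|\mathbf x_k-\mathbf x^*\|\le c\gamma^k\|\mathbf x_1-\mathbf x^*\|\quad\text{whenever }\mathbf x_0,\mathbf x_1\text{ are near }\mathbf x^*.\tag{1.4}$$

Neither the conditioning nor the cycle length is restricted.

Nondegeneracy excludes indices with $x_i^*=l_i$ and $g_i(\mathbf x^*)=0$. Such indices are natural in emission tomography, the application behind [8]. With exact positive data and no penalty term, the gradient vanishes at the true image, so every empty pixel gives a degenerate bound. A degenerate bound does not affect the solution of a strictly convex problem. It does affect (1.2), since the second term in the denominator becomes a ratio of two quantities that both tend to zero.

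We ask which condition numbers guarantee (1.4) when nondegeneracy is dropped. Throughout, $f$ is twice continuously differentiable near the KKT point $\mathbf x^*$, and

$$\mathbf A=[\nabla^2f(\mathbf x^*)]_{\mathcal I\mathcal I}\ \text{ is positive definite, where }\ \mathcal I=\{i:g_i(\mathbf x^*)=0\}.\tag{1.5}$$

This is the strong second-order sufficient condition. We call (1.1) a *model problem* if $f(\mathbf x)=\frac12\mathbf x^{\mathsf T}\mathbf A\mathbf x$ with $\mathbf A$ positive definite and each $l_i\in\{0,-\infty\}$. Our results are the following.

1. If $\operatorname{cond}(\mathbf A)\le2$, then (1.4) holds for every $m$ (Theorem 3.1).
2. Let $\kappa\ge2$. Over model problems with $\operatorname{cond}(\mathbf A)\le\kappa$, the supremum of $\limsup_k\|\mathbf x_k\|^{1/k}$ tends to $\kappa-1$ as $m\to\infty$ (Proposition 3.2 and Theorem 6.2). For every $\kappa>2$ and all large $m$, (1.4) fails for some such problem, and also for a problem with constraints $\mathbf x\ge\mathbf 0$ (Corollary 6.3).
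3. For every $m\ge1$, there is an ill-conditioned model problem with two variables and one bound on which AS_CBB diverges from an open cone of starting pairs (Theorem 7.1).

Hence 2 is the exact threshold for a local convergence theorem that covers all cycle lengths and dimensions.

Without constraints, CBB converges on every strictly convex quadratic [5], and it is locally R-linearly convergent at a minimizer with positive definite Hessian [4]. For $m=1$, Yang and Yuan [11] recently found the sharp local factor $(\kappa-1)/(\kappa+1)$. AS_CBB was extended to a linear constraint in [6] and to polyhedra in [9]. The unit-step theorem of [9] again assumes nondegeneracy, and the result obtained there without that assumption is a sublinear estimate for quadratics. For affine-scaling Newton methods, degeneracy can slow the convergence, and a modified scaling restores the rate [10].

Dai and Fletcher [3] showed that the projected BB method can cycle on a box-constrained quadratic. The threshold found here is not shared by projection: on model problems, projected CBB converges for all $m$ and $n$ when $\kappa<(3+\sqrt5)/2$ (Proposition 4.1).

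Our main construction prescribes a trajectory first and finds the Hessian afterwards, using the interpolation theorem of Bousselmi, Hendrickx and Glineur [2]. Goujaud, Taylor and Dieuleveut [7] combined interpolation with Fourier analysis of Gram matrices to study cycles of the heavy-ball method. Here the step is a nonlinear function of each coordinate, and the trajectory must change its growth rate within a cycle.

Section 2 reduces the local analysis to model problems, and Sect. 3 proves convergence. Sections 4–6 construct the examples for $\kappa>2$. Section 7, which is independent of Sects. 3–6, treats two variables.

**Notation** We write $t^+=\max\{0,t\}$, and $c$ is a generic positive constant. For a sequence on $\mathbb Z$, $\hat w(\theta)=\sum_kw_ke^{-\mathrm ik\theta}$. For a function on $\mathbb R$, $\hat\zeta(\omega)=\int\zeta(t)e^{-\mathrm i\omega t}dt$. The conjugate transpose is denoted by $\mathsf H$. The relation $a\sim b$ means $a/b\to1$, while $a\asymp b$ means that $a/b$ lies between positive constants. A minimizer is *unstable* if some fixed neighborhood of it is left by runs that start arbitrarily close to it. Scaling $f$ and $\lambda_0$ together does not change the iterates, so in the examples we take $\lambda_0<1$.

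## 2 The model problem

For $w\ge0$ and $a,b>0$, define

$$\Phi(w,y)=\begin{cases}y&\text{if }y\ge w,\\ w^2/(2w-y)&\text{if }y<w,\end{cases}\qquad \psi(a,b)=\begin{cases}b&\text{if }b\ge a,\\ 2a-a^2/b&\text{if }b<a.\end{cases}$$

On a model problem, a step with parameter $\lambda$ first forms $\mathbf y=(\mathbf I-\mathbf A/\lambda)\mathbf x$. It then replaces $x_i$ by $y_i$ if $l_i=-\infty$, and by $\Phi(x_i,y_i)$ if $l_i=0$. This also defines the step on the boundary.

The function $\Phi$ is Lipschitz continuous and positively homogeneous, so a positive multiple of a run is a run. For $a,b>0$, the equations $b=\Phi(a,y)$ and $y=\psi(a,b)$ are equivalent. Both functions are continuously differentiable there, and with $\vartheta=\min\{1,b/a\}$,

$$\nabla\Phi=(2\vartheta-2\vartheta^2,\ \vartheta^2),\qquad\nabla\psi=(2-2/\vartheta,\ 1/\vartheta^2),\qquad|\psi(a,b)|\le b+a^2/b.\tag{2.1}$$

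As in [8, Lemma 3.4], (1.2) gives

$$\lambda\|\mathbf d\|^2\le-\mathbf g^{\mathsf T}\mathbf d\le\|\mathbf g\|^2/\lambda.\tag{2.2}$$

A fixed point of the model step satisfies $x_i(\mathbf A\mathbf x)_i=0$ for all $i$, and hence is $\mathbf 0$.

To a general minimizer $\mathbf x^*$ we associate the model problem with the matrix (1.5) and with a zero lower bound on each degenerate variable.

**Lemma 2.1** *Let $\mathbf x^j$ be interior points with $(\mathbf x^j-\mathbf x^*)/\delta_j\to\boldsymbol\xi$, where $\delta_j\downarrow0$. Let $\mathbf x_+^j$ be obtained from $\mathbf x^j$ by (1.2) with parameters $\lambda^j\to\lambda>0$. Then $(\mathbf x_+^j-\mathbf x^*)/\delta_j$ tends to a vector $\boldsymbol\xi_+$ supported on $\mathcal I$. If $\boldsymbol\xi$ is supported on $\mathcal I$, then $\boldsymbol\xi_+$ is the result of the model step from $\boldsymbol\xi$. If in addition $\boldsymbol\xi\ne\mathbf 0$, then the BB quotients of the steps tend to that of the model step.*

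*Proof* For $i\notin\mathcal I$, we have $0<x^j_{+i}-l_i\le\lambda^j(x_i^j-l_i)^2/g_i(\mathbf x^j)=O(\delta_j^2)$. For $i\in\mathcal I$, we have $g_i(\mathbf x^j)/\delta_j\to(\nabla^2f(\mathbf x^*)\boldsymbol\xi)_i$. If $x_i^*>l_i$, the denominator in (1.2) tends to $\lambda$. If $x_i^*=l_i$, we use the homogeneity and continuity of $\Phi$. The last assertion holds because $\boldsymbol\xi_+\neq\boldsymbol\xi$ and the Hessian is continuous. □

## 3 Local convergence

We pass from convergence on the model problem to a rate by compactness. An argument of this kind is used for unconstrained BB in [12].

**Theorem 3.1** *If (1.5) holds and $\operatorname{cond}(\mathbf A)\le2$, then (1.4) holds for every $m\ge1$ and $\lambda_0>0$.*

*Proof* First consider a run on the model problem, with the spectrum of $\mathbf A$ in $[\mu,2\mu]$. Every parameter given by (1.3) is at least $\mu$. By (2.2), a step with parameter $\lambda$ and quotient $\lambda'=\mathbf d^{\mathsf T}\mathbf A\mathbf d/\|\mathbf d\|^2$ decreases $f$ by at least $(\lambda-\lambda'/2)\|\mathbf d\|^2\ge0$.

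If the last step of a cycle has $\lambda'\le4\mu/3$, it decreases $f$ by at least $\mu\|\mathbf d\|^2/3$. Otherwise the next cycle has $\lambda>4\mu/3$, and all of its steps satisfy this bound. Hence $\mathbf d_k\to\mathbf 0$ along a subsequence. The iterates and parameters are bounded, so some limit point is fixed by a model step and equals $\mathbf 0$. Since $f(\mathbf x_k)$ is monotone, $\mathbf x_k\to\mathbf 0$.

Now consider (1.1). Near $\mathbf x^*$, the parameters lie in a fixed interval $[\lambda_0,\Lambda]$, and $\|\mathbf d_k\|\le c\|\mathbf x_k-\mathbf x^*\|$. It is therefore enough to find $N$ and $\delta$ with the following property: if a cycle starts within $\delta$ of $\mathbf x^*$ with a parameter in $[\lambda_0,\Lambda]$, then one of the next $N$ cycles starts with at most half the error.

Suppose that no such pair exists. Then there are runs with initial errors $\delta_j\to0$ whose first $j$ cycles all start with error above $\delta_j/2$. Divide the errors by $\delta_j$ and pass to a diagonal subsequence. By Lemma 2.1, the limit is a run on the model problem from its third cycle onward. Its norm is at least $1/2$ at the start of every cycle, which contradicts the first part of the proof. □

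**Proposition 3.2** *On a model problem with $\operatorname{cond}(\mathbf A)\le\kappa$, where $\kappa\ge2$, every step satisfies $f(\mathbf x_{k+1})\le(\kappa-1)^2f(\mathbf x_k)$.*

*Proof* Scale the spectrum into $[1,\kappa]$, so that $\lambda_k\ge1$. By (2.2), the change in $f$ is at most

$$(\kappa/2-1)|\mathbf g^{\mathsf T}\mathbf d|\le(\kappa/2-1)\|\mathbf g\|^2\le\kappa(\kappa-2)f.\qquad\square$$

## 4 Overview of the divergence analysis

To approach the bound of Proposition 3.2, we keep $\lambda_k$ near the smallest eigenvalue in every cycle. The iterates must grow for most of the cycle, and yet the last step must point in a direction of low curvature. With projection in place of affine scaling, this is impossible.

**Proposition 4.1** *Consider a model problem with spectrum in $[1,\kappa]$, where $2\le\kappa<(3+\sqrt5)/2$, and let $\lambda_0\le1$. If (1.2) is replaced by the projection of $\mathbf x_k-\mathbf A\mathbf x_k/\lambda_k$ onto the feasible cone, then $\mathbf x_k\to\mathbf 0$ for every $m$.*

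*Proof* Within a cycle, let $\mathbf T=\mathbf I-\mathbf A/\lambda$. The optimality conditions for projection onto a cone give

$$\|\mathbf x_{k+1}\|^2=\mathbf x_{k+1}^{\mathsf T}\mathbf T\mathbf x_k\le\mathbf x_{k+2}^{\mathsf T}\mathbf x_k.$$

Thus the ratios $\|\mathbf x_{k+1}\|/\|\mathbf x_k\|$ are nondecreasing in the cycle. Either they are all below $0.99$, or the last step $\mathbf d=\mathbf x_+-\mathbf x$ satisfies $\|\mathbf x\|^2-\|\mathbf x_+\|^2\le0.06\,\mathbf x^{\mathsf T}\mathbf A\mathbf x/\lambda$. In the second case,

$$\mathbf d^{\mathsf T}\mathbf T\mathbf d=\|\mathbf x\|^2-\|\mathbf x_+\|^2-\frac{\mathbf x^{\mathsf T}\mathbf A\mathbf x+\mathbf x_+^{\mathsf T}\mathbf A\mathbf x_+}{\lambda}\le-0.47\,\frac{\mathbf d^{\mathsf T}\mathbf A\mathbf d}{\lambda}.$$

The next parameter is then at least $1/0.53>(1+\kappa)/2$, so each step of the next cycle contracts by the factor $1-1/\kappa$. The two cycles together contract by $((\kappa-1)^2/\kappa)^m<1$. □

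We will show that under affine scaling the growth rate can instead follow a prescribed slowly varying profile. We fix $\lambda=1$, choose the trajectory of each variable, and obtain $\mathbf T=\mathbf I-\mathbf A$ from the following result.

**Lemma 4.2** ([2, Theorem 3.3]) *Let $\mathbf X,\mathbf Y\in\mathbb R^{m\times n}$ and $\beta,\epsilon\ge0$. If $\mathbf Y\mathbf X^{\mathsf T}$ is symmetric and $(\mathbf Y-\epsilon\mathbf X)(\mathbf Y+\beta\mathbf X)^{\mathsf T}\preceq\mathbf 0$, then $\mathbf Y=\mathbf X\mathbf T$ for a symmetric $\mathbf T$ with spectrum in $[-\beta,\epsilon]$.*

The trajectories of the bounded variables are built from translates of finitely many sequences. A *pulse of rate $\rho$* is a pair of real sequences $(w,y)$ on $\mathbb Z$ such that

$$w_k\ge0,\qquad\rho w_{k+1}=\Phi(w_k,y_k),\qquad\sum_k(1+|k|)(|w_k|+|y_k|)<\infty.\tag{4.1}$$

Given $\beta$ and a finite family of pulses, we sum over the family to define

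$$C=\sum\hat y\,\overline{\hat w},\qquad U=-\frac{\operatorname{Im}C}{\rho\sin\theta},\qquad V=-\sum|\hat y|^2-\beta\operatorname{Re}C-\rho(\rho+\beta\cos\theta)U.\tag{4.2}$$

Since $|\sin k\theta|\le|k||\sin\theta|$, the functions $U$ and $V$ extend continuously to all $\theta$. In the uniform norm, they depend continuously on the pulses in the norm appearing in (4.1). They are additive over families and quadratic under scaling of the pulses.

We call the family *strict* if $U>0$ and $V>0$ for all $\theta$. In Sect. 6, $U$ will be the spectral density of the free variables that make $\mathbf Y\mathbf X^{\mathsf T}$ symmetric, and $V$ will provide slack in the inequality of Lemma 4.2.

## 5 Existence of strict families

Fix $1/2\le\rho<\beta$. Let $\mathbf N$ be one of the scalars $1/4$ and $1/3$, or the matrix

$$\mathbf N_\nu=\begin{pmatrix}1/4&-\nu\\-\nu&1/3\end{pmatrix},\qquad0\le\nu\le0.01.$$

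For $0<h\le0.01$ and an input sequence $\mathbf z$, consider the recurrence

$$\rho\mathbf w_{k+1}=\Phi(\mathbf w_k,\mathbf y_k),\qquad\mathbf y_k=-\mathbf N\mathbf w_k+h\mathbf w_{k-1}+\mathbf z_k,\tag{5.1}$$

where $\Phi$ acts componentwise.

**Lemma 5.1** *For bounded $\mathbf z$, (5.1) has a unique bounded nonnegative solution $\mathbf w=\mathbf w[\mathbf z]$. If a bounded nonnegative $\mathbf w'$ satisfies (5.1) with input $\mathbf z'$, up to residuals $\boldsymbol\varepsilon_k$ in the first equation, then*

$$\|\mathbf w_{k+1}-\mathbf w'_{k+1}\|_\infty\le2\sum_{j\le k}0.95^{\,k-j}\left(\|\mathbf z_j-\mathbf z'_j\|_\infty+\|\boldsymbol\varepsilon_j\|_\infty\right).\tag{5.2}$$

*Proof* Let $N\in\{1/4,1/3\}$. By (2.1), the derivative of $\Phi(w,z-Nw)$ in $w$ is $2\vartheta-(2+N)\vartheta^2$, which has modulus at most $4/9$. The derivative in $z$ lies in $[0,1]$. Since $\rho\ge1/2$, the vector $\mathbf w_{k+1}$ depends on $\mathbf w_k$, $\mathbf w_{k-1}$ and $\mathbf z_k$ with Lipschitz constants $0.91$, $0.02$ and $2$. The contraction principle gives existence and uniqueness, and iteration gives (5.2). □

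If $\mathbf z$ decreases rapidly, then the components of $(\mathbf w,\mathbf y)$ are pulses, and $\hat{\mathbf y}=(he^{-\mathrm i\theta}\mathbf I-\mathbf N)\hat{\mathbf w}+\hat{\mathbf z}$. The spectrum of $\mathbf N$ lies in $[0.24,0.35]$, so $\beta\mathbf N-\mathbf N^2\succeq0.03\,\mathbf I$. Put $U_z=-\operatorname{Im}(\hat{\mathbf w}^{\mathsf H}\hat{\mathbf z})/(\rho\sin\theta)$. If $h$ is small in terms of $\beta$, substitution in (4.2) yields

$$U=\frac h\rho\|\hat{\mathbf w}\|^2+U_z,\qquad V\ge0.01\|\hat{\mathbf w}\|^2-c\|\hat{\mathbf z}\|^2-\rho(\rho+\beta\cos\theta)U_z.\tag{5.3}$$

We fix such an $h$. Our inputs will have transforms supported in a short arc around $\pi$, where $\rho+\beta\cos\theta<0$. We need $U_z$ to be large on the arc and $\hat{\mathbf w}$ to be nonzero off it.

By uniqueness, the solution for $\mathbf N_\nu$ and the input $(-1)^k\boldsymbol\zeta$ has the form $\mathbf p_\nu(\boldsymbol\zeta)+(-1)^k\mathbf q_\nu(\boldsymbol\zeta)$. By (5.2), the maps $\mathbf p_\nu$ and $\mathbf q_\nu$ are Lipschitz continuous, they vanish at $\mathbf 0$, and

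$$\|\mathbf q_\nu(\boldsymbol\zeta)-\mathbf q_0(\boldsymbol\zeta)\|\le c\nu\|\boldsymbol\zeta\|.\tag{5.4}$$

The next lemma uses the particular form of the scaling in (1.2). It shows that two symmetrically coupled variables influence each other unequally.

**Lemma 5.2** *The map $\mathbf q_0$ is linear and diagonal. There are a symmetric matrix $\mathbf M$ and distinct nonzero scalars $\alpha_1,\alpha_2$ such that, when $\zeta_1\zeta_2\ne0$,*

$$\lim_{\nu\downarrow0}\frac{\mathbf q_\nu(\boldsymbol\zeta)-\mathbf q_0(\boldsymbol\zeta)}{\nu}=\mathbf M\boldsymbol\zeta+\mathbf E(\boldsymbol\zeta),\qquad\mathbf E(\boldsymbol\zeta)=\begin{pmatrix}\alpha_1\operatorname{sgn}(\zeta_1)|\zeta_2|\\\alpha_2\operatorname{sgn}(\zeta_2)|\zeta_1|\end{pmatrix}.$$

*Proof* Consider the scalar recurrence with input $\sigma+(-1)^k\zeta$ and solution $p+(-1)^kq$. The map $(\sigma,\zeta)\mapsto(p,q)$ is Lipschitz continuous and positively homogeneous. Moreover, $p$ is even and $q$ is odd in $\zeta$. In particular, $q(0,\zeta)$ is linear.

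Put $a=p+q$ and $b=p-q$. At $(\sigma,\zeta)=(0,1)$ both are positive, since a positive value is followed by a positive value and the zero sequence is not a solution. When $a,b>0$, the input is recovered from

$$\sigma=\frac{\psi(a,\rho b)+\psi(b,\rho a)}2+(N-h)p,\qquad\zeta=\frac{\psi(a,\rho b)-\psi(b,\rho a)}2+(N+h)q.\tag{5.5}$$

This continuously differentiable map has a Lipschitz inverse, so its Jacobian is nonsingular. Let $\tau_0=\max\{1,a/(\rho b)\}$, $\tau_1=\max\{1,b/(\rho a)\}$ and $\Sigma=\rho(\tau_0+\tau_1)$. By (2.1),

$$2\frac{\partial\sigma}{\partial q}=(\tau_1-\tau_0)(2+\Sigma),\qquad2\frac{\partial\zeta}{\partial p}=(\tau_1-\tau_0)(2-\Sigma).$$

At $(\sigma,\zeta)=(0,1)$, homogeneity gives $\partial p/\partial\zeta=p>0$. Inverting the Jacobian, we conclude that $\tau_0\ne\tau_1$ and

$$\frac{\partial q}{\partial\sigma}=p\,\frac{2-\Sigma}{2+\Sigma}.$$

Let $s=\max\{a/b,b/a\}$. Since $\tau_0\neq\tau_1$, we have $s>\max\{1,\rho\}$. Hence $\Sigma=s+\max\{\rho,1/s\}$, which exceeds 2 and is strictly increasing in $s$. With $\sigma=0$, the first equation in (5.5) determines $N$ from $s$. The choices $N=1/4$ and $N=1/3$ therefore give different values $\Sigma_1$ and $\Sigma_2$. Denote the corresponding values of $(p,q)$ by $(\bar p_i,\bar q_i)$.

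For $\mathbf N_\nu$, the first component solves the scalar recurrence with $(\sigma,\zeta)=(\nu p_2,\zeta_1+\nu q_2)$, and similarly for the second component. Differentiation at $\nu=0$ gives the stated limit, with $\mathbf M\boldsymbol\zeta=\bar q_1\bar q_2(\zeta_2,\zeta_1)^{\mathsf T}$ and $\alpha_i=\bar p_1\bar p_2(2-\Sigma_i)/(2+\Sigma_i)$. □

Let $\chi$ be a smooth even function that is positive on $(-1,1)$, zero elsewhere, and equal to $\hat\varphi$ for some $\varphi\ge0$. The convolution of a suitable even bump function with itself has these properties. A *signal* is a function $\boldsymbol\zeta:\mathbb R\to\mathbb R^2$, with neither component identically zero, together with a smooth $\mathbf v$ such that $\hat{\boldsymbol\zeta}=\chi\mathbf v$ and $\mathbf v(-\omega)=\overline{\mathbf v(\omega)}$. The components of a signal are analytic and rapidly decreasing, and they are nonzero almost everywhere.

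**Lemma 5.3** *There are $\nu\in(0,0.01]$ and two signals such that the continuous function*

$$F(\omega)=\sum_{j=1}^2\frac1\omega\operatorname{Im}\left(\widehat{\mathbf q_\nu(\boldsymbol\zeta^j)}(\omega)^{\mathsf H}\mathbf v^j(\omega)\right)$$

*is positive on $[-1,1]$.*

*Proof* The numerators are odd and continuously differentiable, so $F$ is continuous and even. A real symmetric linear map in place of $\mathbf q_\nu$ contributes zero. By Lemma 5.2, (5.4), and dominated convergence with the weight $1+|t|$, the function $F/\nu$ tends uniformly to the same expression with $\mathbf E$ in place of $\mathbf q_\nu$. It suffices to make this limit positive. Denote its two terms by $F_1$ and $F_2$.

Take $\boldsymbol\zeta^1(t)=(\varphi(t),\varphi(t\pm1))$ and $\mathbf v^1=(1,e^{\pm\mathrm i\omega})$. Then

$$F_1(\omega)=\pm(\alpha_2-\alpha_1)\chi(\omega)\frac{\sin\omega}{\omega}.$$

For one choice of sign, this is positive on $(-1,1)$ and zero at $\pm1$.

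Next, the second component of $\mathbf E(\varphi',\varphi)$ equals $\alpha_2|\varphi'|$ almost everywhere. Since $\varphi'$ changes sign, $|\varphi'|$ is not analytic, and its transform is nonzero at some $\omega_0>1$. Hence $\boldsymbol\zeta(t)=(\varphi',\varphi)(t/\omega_0)$ is a signal for which $\mathbf v(1)=\mathbf 0$ and $\mathbf b:=\widehat{\mathbf E(\boldsymbol\zeta)}(1)\ne\mathbf 0$. Choose a smooth, conjugate-symmetric $\tilde{\mathbf v}$ with $\tilde{\mathbf v}(1)=\mathrm i\mathbf b$, and define the second signal by $\mathbf v^2=\mathbf v+s\tilde{\mathbf v}$. By dominated convergence, $F_2(1)=s(\|\mathbf b\|^2+o(1))$ as $s\downarrow0$.

Fix a small $s$, so that $F_2>0$ near $\pm1$. After $\boldsymbol\zeta^1$ is multiplied by a large constant, $F_1+F_2>0$ on $[-1,1]$. □

For $0<\eta<1$, let $\mathcal Z_\eta$ be the space of real sequences whose transforms are smooth and compactly supported in the arc $|\theta-\pi|<\eta$.

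**Lemma 5.4** *Let $\mathbf N=1/4$. For each $\theta$, there is $z\in\mathcal Z_\eta$ with $\widehat{w[z]}(\theta)\ne0$.*

*Proof* We use the following uniqueness property.

(P) A summable complex sequence that vanishes for all large indices and annihilates $\mathcal Z_\eta$ is zero.

Indeed, its transform vanishes on an arc and, up to a power of $e^{\mathrm i\theta}$, is the continuous boundary value of a function analytic in the unit disc. By (P) and the Hahn–Banach theorem, any real sequence that tends to zero at $-\infty$ can be approximated by elements of $\mathcal Z_\eta$, uniformly on a given half-line $k\le j$.

Suppose that the lemma fails at $\theta$. Let $w$ be any positive sequence with $w_k=e^{-k^2}$ for large $|k|$. By (2.1), $w=w[z]$ for an input $z$ that tends to zero. Choose $z^j\in\mathcal Z_\eta$ with $|z^j_k-z_k|\le1/j$ for $k\le j$. By (5.2), $w[z^j]\to w$ pointwise.

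For $z'\in\mathcal Z_\eta$, the sequences $j(w[z^j+z'/j]-w[z^j])$ have zero transform at $\theta$. By (5.2), they are dominated by one summable sequence. They converge pointwise to the unique bounded solution of the linearized recurrence

$$\rho\dot w_{k+1}=\left(2\vartheta_k-\tfrac94\vartheta_k^2\right)\dot w_k+\vartheta_k^2(h\dot w_{k-1}+z'_k),\qquad\vartheta_k=\min\{1,\rho w_{k+1}/w_k\}.$$

Let $\ell_i$ be the transform at $\theta$ of the response of this recurrence to a unit impulse at time $i$. We have shown that $\sum_i\ell_iz'_i=0$ for all $z'\in\mathcal Z_\eta$.

Impulse responses decay as in (5.2). Also, $\ell_i$ equals $\vartheta_i^2$ times a factor that depends only on the $\vartheta_k$ with $k>i$. Choose $w$ with $\vartheta_1$ and $\vartheta_2$ small. The factor for $i=0$ is then close to $e^{-\mathrm i\theta}/\rho$, and so it is nonzero.

Now change $w_0$ so that $\vartheta_0$ changes. Only $\vartheta_{-1}$ and $\vartheta_0$ can be affected. The resulting change in $\ell_i$ vanishes for $i>0$, is nonzero for $i=0$, and decays geometrically as $i\to-\infty$. It annihilates $\mathcal Z_\eta$, contrary to (P). □

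**Proposition 5.5** *If $1/2\le\rho<\beta$, then there is a strict family of pulses of rate $\rho$.*

*Proof* For each signal of Lemma 5.3, apply (5.1) with $\mathbf N_\nu$ and $\mathbf z_k=\eta(-1)^k\boldsymbol\zeta(\eta k)$. By Poisson summation, $\hat{\mathbf z}(\pi+\eta\omega)=\chi(\omega)\mathbf v(\omega)$ for $|\eta\omega|\le\pi$. The nonnegative sequence

$$\mathbf w'_k=\eta\left[\mathbf p_\nu(\boldsymbol\zeta(\eta k))+(-1)^k\mathbf q_\nu(\boldsymbol\zeta(\eta k))\right]$$

satisfies (5.1) with residuals of norm at most $c\eta\max_\pm\|\boldsymbol\zeta(\eta k\pm\eta)-\boldsymbol\zeta(\eta k)\|$. Hence (5.2) gives

$$\sum_k(1+\eta|k|)\|\mathbf w_k-\mathbf w'_k\|=O(\eta).$$

In $\hat{\mathbf w}'(\pi+\eta\omega)$, the terms with $\mathbf q_\nu$ form a Riemann sum, while those with $\mathbf p_\nu$ alternate in sign and sum to $O(\eta)$. The same holds after differentiation in $\omega$. Thus $\hat{\mathbf w}(\pi+\eta\omega)$ tends to $\widehat{\mathbf q_\nu(\boldsymbol\zeta)}(\omega)$ in $C^1[-1,1]$ as $\eta\to0$. Summing over the two signals, we obtain

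$$\sum U_z(\pi+\eta\omega)=\frac{\chi(\omega)}{\rho\eta}\,(F(\omega)+o(1)),$$

with $o(1)$ uniform on $[-1,1]$. Also, $\|\hat{\mathbf z}\|^2\le c\chi(\omega)$. By (5.3), we can fix $\eta$ so small that this family of four pulses has $U,V\ge0$ everywhere and $U,V>0$ on the open arc $|\theta-\pi|<\eta$.

By Lemma 5.4 and compactness, there are finitely many inputs in $\mathcal Z_\eta$ whose solutions have transforms without a common zero. By (5.3), this second family has $U,V>0$ outside a compact subset of the open arc. Multiply it by a small positive constant and join it to the first family. □

**Corollary 5.6** *Let $1/2\le\bar\rho<\beta$. There are finitely many positive sequences $w^s$ with $\log w_k^s=-k^2+O(1+|k|)$, and continuous positive weights $a_s$ on $[1/2,\bar\rho]$, such that the pulses $a_s(\rho)\left(w_k^s,\psi(w_k^s,\rho w_{k+1}^s)\right)$ form a strict family for every $\rho\in[1/2,\bar\rho]$.*

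*Proof* Fix $\rho$, a pulse from a strict family, and a large integer $K$. Increase $w_{-K}$ slightly and recompute $w$ up to time $K$ with the same $y$. All the new values are positive. Continue with $w_{\pm(K+j)}=w_{\pm K}e^{-j^2}$, and define the remaining $y_k$ through $\psi$. By (2.1), the new tails have norm $O(K(w_K+w_{-K}))$. The new pulse can therefore be made arbitrarily close to the old one.

Modify every pulse in this way, preserving strictness. With $y$ recomputed through $\psi$, the family remains strict for nearby rates. Cover $[1/2,\bar\rho]$ by finitely many such neighborhoods, and take the squared weights from a partition of unity. Adding a small constant makes all the weights positive. □

## 6 Divergence for long cycles

Let $\rho(\cdot)$ be a continuous function of period 1 with values in $[1/2,\bar\rho]$, where $\bar\rho<\beta$. Define $\rho_k=\rho(k/m)$, $R_0=1$ and $R_{k+1}=\rho_kR_k$ for $k\in\mathbb Z$. Vectors in $\mathbb R^m$, including the unit vectors $\mathbf e_k$, are indexed by time modulo $m$. Let $(\mathbf S\mathbf u)_k=\rho_ku_{k+1}$.

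A pair of columns $(\mathbf w,\mathbf y)$ is *bounded* if $\mathbf w>\mathbf 0$ and $y_k=\psi(w_k,\rho_kw_{k+1})$ for all $k$. A pair $(\mathbf u,\mathbf S\mathbf u)$ is *free*. Suppose that corresponding columns of $\mathbf X$ and $\mathbf Y$ form such pairs and that $\mathbf Y=\mathbf X\mathbf T$ with $\mathbf T\prec\mathbf I$ symmetric. By homogeneity,

$$\mathbf x_k=R_k\mathbf X^{\mathsf T}\mathbf e_k\tag{6.1}$$

is then a sequence of model steps with $\lambda=1$ and $\mathbf A=\mathbf I-\mathbf T$.

For integers $j<k$, define the symmetric matrix

$$\mathbf K_{jk}=\sum_{i=j+1}^k\frac{R_jR_k}{R_iR_{i'}}\,\mathbf e_i\mathbf e_{i'}^{\mathsf T},\qquad i'=j+k+1-i.$$

Since $\mathbf S\mathbf e_i/R_i=\mathbf e_{i-1}/R_{i-1}$, telescoping gives

$$\mathbf S\mathbf K_{jk}-\mathbf K_{jk}\mathbf S^{\mathsf T}=\mathbf e_j\mathbf e_k^{\mathsf T}-\mathbf e_k\mathbf e_j^{\mathsf T}.\tag{6.2}$$

**Lemma 6.1** *There are $c_1,c_2>0$ with the following property. For all large $m$, there are matrices $\mathbf X,\mathbf Y$ made of $O(m)$ bounded pairs and $m$ free pairs such that $\mathbf Y\mathbf X^{\mathsf T}$ is symmetric, $\|\mathbf Y\mathbf X^{\mathsf T}\|\le c_2$, and*

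$$\mathbf G:=\sum_{\rm free}\mathbf u\mathbf u^{\mathsf T}\succeq c_1\mathbf I,\qquad\mathbf Q:=\mathbf Y\mathbf Y^{\mathsf T}+\beta\mathbf Y\mathbf X^{\mathsf T}\preceq-c_1\mathbf I.$$

*Proof* For each center $i\in\{1,\dots,m\}$ and each sequence of Corollary 5.6, form the bounded pair with $w_k=a_s(\rho_i)w^s_{k-i}$ on the window $-m/2<k-i\le m/2$. By (2.1),

$$w_k+|y_k|\le\exp\left(-(k-i)^2+c(1+|k-i|)\right)\tag{6.3}$$

throughout the window, including the point where it wraps around. With sums over these pairs, and with $j,k$ in the window of the pair, define

$$\mathbf G=-\sum\sum_{j<k}(y_jw_k-w_jy_k)\mathbf K_{jk},\qquad\mathbf C=\sum\mathbf y\mathbf w^{\mathsf T}+\mathbf S\mathbf G,\qquad\mathbf Q=\sum\mathbf y\mathbf y^{\mathsf T}+\mathbf S\mathbf G\mathbf S^{\mathsf T}+\beta\mathbf C.$$

By (6.2), $\mathbf C$ is symmetric. Once $\mathbf G$ is known to be positive definite, we take the columns of $\mathbf G^{1/2}$ as the free columns. Then $\mathbf C=\mathbf Y\mathbf X^{\mathsf T}$, and $\mathbf G$ and $\mathbf Q$ are the matrices in the statement.

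The same construction on $\mathbb Z$ with a constant rate $\rho$ gives convolution operators $\mathbf G_\rho$ and $\mathbf Q_\rho$. In that case $\sum\mathbf y\mathbf w^{\mathsf T}$ has symbol $C$ and $\mathbf S$ has symbol $\rho e^{\mathrm i\theta}$. By (6.2), $\mathbf G_\rho$ has symbol $U$, and hence $\mathbf Q_\rho$ has symbol $-V$. Corollary 5.6 and compactness give $c_1>0$ such that $\mathbf G_\rho,-\mathbf Q_\rho\succeq2c_1\mathbf I$ for all $\rho\in[1/2,\bar\rho]$.

We transfer these bounds by the usual localization argument for Gårding's inequality. The coefficients in $\mathbf K_{jk}$ are at most $c^{k-j}$. For fixed offsets from the center, the sum over all centers is a weighted shift, whose norm is its largest absolute weight. By (6.3), the three matrices are therefore bounded uniformly in $m$. For the same reason, deleting the terms that contain a factor $w_k$ or $y_k$ with $|k-i|>B$ changes them by an amount that tends to zero as $B\to\infty$. This is uniform in $m$, and it also holds uniformly for the constant-rate operators. Fix $B$ so that these changes are below $c_1/4$.

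The truncated matrices are banded. By uniform continuity, on any interval of $\ell=\lfloor\sqrt m\rfloor$ consecutive times, their entries differ by $o(1)$ from those of the truncated operators for a constant rate. On vectors supported in such an interval, the truncated quadratic forms of $\mathbf G$ and $-\mathbf Q$ are thus at least $7c_1/4-o(1)$ times the squared norm.

Sum the compressions to all $m$ cyclic intervals and divide by $\ell$. This preserves the lower bound. It multiplies an entry at distance $d$ from the diagonal by $1-d/\ell$, which changes a banded matrix by $O(1/\ell)$. Restoring the deleted terms gives $\mathbf G,-\mathbf Q\succeq c_1\mathbf I$ for large $m$. □

It remains to make the BB rule return the value 1. For this we add one variable of low curvature, which is negligible except near one time in the cycle.

**Theorem 6.2** *Let $\kappa\ge2$ and $0<\gamma<\kappa-1$. For every sufficiently large $m$, there are a model problem with $O(m)$ variables and $\operatorname{cond}(\mathbf A)\le\kappa$, and a run of AS_CBB with cycle length $m$, such that*

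$$\mathbf x_{k+m}=\Gamma\mathbf x_k\ne\mathbf 0\quad\text{for all }k,\qquad\Gamma\ge\gamma^m.$$

*In particular, if $\gamma>1$, then the method diverges from starting pairs arbitrarily close to the minimizer.*

*Proof* We may assume that $\gamma\ge3/4$. Choose $\epsilon\in(0,1/4)$ such that $\beta:=\kappa(1-\epsilon)-1>\gamma$, and choose $\bar\rho\in(\gamma,\beta)$. Put $r=1/(2-\epsilon)$, so that $1/2<r<\gamma$. For a small $b>0$, we can choose the profile so that

- $\rho(0)=r$, $\rho<r$ on $(0,4b)$, and $\rho>r$ on $(4b,1)$;
- $\rho$ is nonincreasing on $[6b,1]$;
- $\int_0^1\log\rho>\log\gamma$.

Then $\Gamma:=R_m\ge\gamma^m$ for large $m$. Let $\mathbf X$ and $\mathbf Y$ be given by Lemma 6.1. Since

$$\beta(\mathbf Y\mathbf X^{\mathsf T}+\beta\mathbf X\mathbf X^{\mathsf T})=(\mathbf Y+\beta\mathbf X)(\mathbf Y+\beta\mathbf X)^{\mathsf T}-\mathbf Q\succeq\mathbf 0,$$

we have

$$(\mathbf Y-\epsilon\mathbf X)(\mathbf Y+\beta\mathbf X)^{\mathsf T}\preceq\mathbf Q\preceq-c_1\mathbf I.\tag{6.4}$$

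Let $k_1=\lceil4bm\rceil$. For an amplitude $a>0$ to be chosen, define

$$v_k=a\,r^{k-k_1}R_{k_1}/R_k,\qquad1\le k\le m.$$

Since $v_{k+1}/v_k=r/\rho_k$, we have $v_k\le a$. Moreover, there is $c_3>0$ such that, for large $m$,

$$v_k\le ae^{-c_3m}\quad\text{if }k\le3bm+1\text{ or }k\ge6bm.\tag{6.5}$$

Let $(\mathbf v,\mathbf y^v)$ be the corresponding bounded pair. For $1\le k<m$, we have $y_k^v=\psi(v_k,rv_k)=\epsilon v_k$. Since $v_m/v_1=r^m/\Gamma\to0$, we have $y^v_m=rv_1$ for large $m$. Hence

$$\mathbf y^v=\epsilon\mathbf v+\delta\mathbf e_0,\qquad0\le\delta\le rv_1=R_1v_1.$$

By (6.2), this pair can be added without losing the symmetry of $\mathbf Y\mathbf X^{\mathsf T}$ if $\mathbf G$ is replaced by $\mathbf G+\mathbf G'$, where

$$\mathbf G'=-\delta\sum_{1\le k\le6bm}v_k\mathbf K_{0k}+\delta\sum_{6bm<k<m}v_k\mathbf K_{km}.$$

We claim that $\mathbf G'$ is exponentially small. The sequence $R_kv_k$ is geometric. Thus a coefficient in the first sum, where $i+i'=k+1$, has modulus at most

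$$\frac{R_1v_1R_kv_k}{R_iR_{i'}}=v_iv_{i'}\le a^2e^{-c_3m},$$

by (6.5) and $\min\{i,i'\}\le3bm+1$. In the second sum, $i'\ge k+1$, and the monotonicity of the profile gives

$$\frac{R_kR_m}{R_iR_{i'}}=\frac1{\rho_k}\prod_{j=0}^{i-k-2}\frac{\rho_{i'+j}}{\rho_{k+1+j}}\le2.$$

Therefore $\|\mathbf G'\|\le2m^2a^2e^{-c_3m}$.

The new value of $\mathbf Y\mathbf X^{\mathsf T}$ is $\tilde{\mathbf C}=\mathbf Y\mathbf X^{\mathsf T}+\mathbf y^v\mathbf v^{\mathsf T}+\mathbf S\mathbf G'$. Let $\mathbf c=\rho_{k_1}\mathbf e_{k_1+1}-\mathbf e_{k_1}$. Since $\mathbf G'$ is proportional to $a^2$,

$$\mathbf c^{\mathsf T}\tilde{\mathbf C}\mathbf c=\mathbf c^{\mathsf T}\mathbf Y\mathbf X^{\mathsf T}\mathbf c+a^2\left(\epsilon(1-r)^2+o(1)\right),\tag{6.6}$$

where $o(1)$ does not depend on $a$. The first term on the right is bounded. It is negative because $\beta\mathbf Y\mathbf X^{\mathsf T}\preceq\mathbf Q\prec\mathbf 0$. We choose $a>0$ so that (6.6) vanishes. This value of $a$ is bounded independently of $m$.

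For large $m$, it follows that $\mathbf G+\mathbf G'\succ\mathbf 0$. Let $\tilde{\mathbf X},\tilde{\mathbf Y}$ consist of all the bounded pairs and the free pairs obtained from the columns of $(\mathbf G+\mathbf G')^{1/2}$. The left side of (6.4) changes by

$$\delta\mathbf e_0(\mathbf y^v+\beta\mathbf v)^{\mathsf T}+(\mathbf S-\epsilon\mathbf I)\mathbf G'(\mathbf S+\beta\mathbf I)^{\mathsf T},$$

which tends to zero. Lemma 4.2 now gives $\tilde{\mathbf Y}=\tilde{\mathbf X}\mathbf T$. The spectrum of $\mathbf A=\mathbf I-\mathbf T$ lies in $[1-\epsilon,1+\beta]$, so $\operatorname{cond}(\mathbf A)\le\kappa$.

Define $\mathbf x_k$ by (6.1) with $\tilde{\mathbf X}$. Then $\mathbf x_{k+m}=\Gamma\mathbf x_k$. The step $\mathbf d=\mathbf x_{k_1+1}-\mathbf x_{k_1}=R_{k_1}\tilde{\mathbf X}^{\mathsf T}\mathbf c$ is nonzero, since $\mathbf c^{\mathsf T}\mathbf v=(r-1)a$. By the choice of $a$, we have $\mathbf d^{\mathsf T}\mathbf T\mathbf d=0$, so its BB quotient is exactly 1.

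Start AS_CBB from the pair $\mathbf x_{k_1},\mathbf x_{k_1+1}$. The last step of every cycle is a multiple of $\mathbf d$. Hence (1.3) always returns 1, and the method follows the prescribed sequence. □

The free variables in this example can be given finite bounds, which puts it in the setting of [8, Theorem 7.1], apart from nondegeneracy.

**Corollary 6.3** *Let $\kappa>2$. For every sufficiently large $m$, there is a strictly convex quadratic with condition number at most $\kappa$ whose minimizer over $\mathbf x\ge\mathbf 0$ is unstable for AS_CBB.*

*Proof* Apply Theorem 6.2 with $\gamma>1$, and replace each bound $-\infty$ by $-1$. A translation turns the constraints into $\mathbf x\geq\mathbf 0$. We construct a run backward in time by Perron's method.

For $j\le0$, write the state at the start of cycle $j$ as $(\delta_j\boldsymbol\xi,\lambda)$, where $\delta_j=\delta_0\Gamma^j$. For the model problem, the cycle map in the variables $(\boldsymbol\xi,\lambda)$ has a fixed point and is continuously differentiable near it. The new bounds perturb this map continuously by $O(\delta_j)$. The deviations $\mathbf z_j$ from the fixed point must therefore satisfy

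$$\mathbf z_{j+1}=\mathbf J\mathbf z_j+\mathbf r_j(\mathbf z_j),\qquad\|\mathbf r_j(\mathbf z)\|\le o(\|\mathbf z\|)+c\delta_j,$$

where $\mathbf J$ is the Jacobian at the fixed point.

Choose $\sigma\in(1,\Gamma)$ different from the moduli of the eigenvalues of $\mathbf J$. Let $\boldsymbol\Pi$ be the spectral projector for the eigenvalues of modulus below $\sigma$. It suffices to solve

$$\mathbf z_j=\sum_{i<j}\mathbf J^{j-1-i}\boldsymbol\Pi\,\mathbf r_i(\mathbf z_i)-\sum_{j\le i<0}\mathbf J^{j-1-i}(\mathbf I-\boldsymbol\Pi)\mathbf r_i(\mathbf z_i),$$

where negative powers are taken on the range of $\mathbf I-\boldsymbol\Pi$. For large $K$ and then small $\delta_0$, the right side maps the set of sequences with $\|\mathbf z_j\|\le K\delta_0\sigma^j$ into itself. In the product topology, this convex set is compact and the map is continuous. The Schauder–Tychonoff theorem gives a solution. The resulting run tends to $\mathbf x^*$ as $j\to-\infty$ and differs from $\mathbf x^*$ at $j=0$. □

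## 7 Divergence with two variables

The preceding examples need long cycles and many variables, and they exhibit only one ray of starting pairs. Large condition numbers remove all three restrictions.

**Theorem 7.1** *For every $m\ge1$, there is a model problem in $\mathbb R^2$, with the single bound $x_2\ge0$, such that $\|\mathbf x_k\|\to\infty$ geometrically for all starting pairs in a nonempty open cone. Moreover, let $f$ be any twice continuously differentiable function with zero gradient and the same Hessian at $\mathbf x^*=(x_1^*,0)$, where $x_1^*>0$. Then $\mathbf x^*$ is an unstable local minimizer over $\mathbf x\ge\mathbf 0$.*

*Proof* Let $\mathbf n=(\sqrt{1-\epsilon},\sqrt\epsilon)^{\mathsf T}$ and $\mathbf A=\mathbf I+(\kappa-1)\mathbf n\mathbf n^{\mathsf T}$. We use the coordinates $H=\sqrt\epsilon\,\mathbf n^{\mathsf T}\mathbf x$ and $P=x_2-H$, which are the contributions of the two eigenvectors to $x_2$. Put

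$$\varrho=\frac\kappa\lambda-1,\qquad t=\frac{P+\kappa H}\lambda,\qquad E=\frac{(t^+)^2}{P+H+t^+}.$$

A model step is a gradient step plus $(0,E)^{\mathsf T}$, so

$$P_+=(1-1/\lambda)P+(1-\epsilon)E,\qquad H_+=-\varrho H+\epsilon E.$$

If the step ends a cycle, then

$$\lambda_+=\frac{1+\kappa\sigma}{1+\sigma},\qquad\varrho_+=\frac{\kappa-1}{1+\kappa\sigma},\qquad\text{where }\ \sigma=\frac{(1-\epsilon)(H_+-H)^2}{\epsilon(P_+-P)^2}.$$

We will give an open set $\mathcal W$ of states $(P,H,\lambda)$, invariant under positive scaling of $(P,H)$, with the following property for small $\epsilon$.

(R) If a cycle starts in the closure of $\mathcal W$ with $P=1$, then after a fixed number of cycles the state lies in $\mathcal W$ and $P>5/4$.

All estimates below are uniform over these starting states as $\epsilon\to0$.

*Case $m\ge2$.* Take $\kappa=\epsilon^{-3/2}$ and $\mathcal W=\{|H|<\epsilon^3P,\ 1/2<\lambda<2\}$. The first step has $E\asymp1$, and it gives $H\asymp\epsilon$ and $P=O(1)$. After that, two kinds of steps alternate.

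- If $H>0$ and $P=o(\kappa H)$, then $E\sim t\sim\kappa H/\lambda$. Hence $P_+\sim t$, $H_+\sim-t$ and $\sigma\sim1/\epsilon$.
- If $H\sim-P<0$, then $E=0$. Hence $H_+\sim\kappa P/\lambda$, $|P_+|\le P$ and $\sigma\sim\epsilon^{-4}$.

At the end of the cycle, $|H|\asymp\epsilon\kappa^{m-1}\to\infty$. Rescale so that $|H|=1$.

If $m$ is even, the second cycle has $\varrho\sim\epsilon$, and its first step gives $P\sim1$ and $H\sim\epsilon$. If $m$ is odd, it has $\varrho\sim\epsilon^4$, and its first step gives $E\sim1/2$, $P\sim1/2$ and $H\sim\epsilon/2$. As long as $P\asymp1$, $H=O(\epsilon)$ and $\lambda\sim\kappa$, we have $E=O(H^2+\epsilon^3)$, and therefore

$$P_+-P\sim-\frac P\kappa,\qquad H_+=-\varrho H+O(\epsilon H^2+\epsilon^4),\qquad\sigma\asymp\frac{(H_+-H)^2}{\epsilon^4}.\tag{7.1}$$

By (7.1), $H=O(\epsilon^3)$ after two steps of this cycle if $m\ge3$ is odd, and after three steps if $m\ge4$ is even. For $m\ge3$, the last step thus has $\sigma=O(\epsilon^2)$ and ends with $H=O(\epsilon^4)$.

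If $m=2$, the second cycle ends with $H=O(\epsilon^2)$ and $\sigma\asymp\epsilon^{-2}$. The third cycle then has $\varrho=O(\epsilon^2)$. Both of its steps end with $H=O(\epsilon^4)$, so its last step has $\sigma=O(\epsilon^4)$.

In each case the next parameter is $1+O(\epsilon^{1/2})$, while $P\asymp1$ and $H=O(\epsilon^4)$. Undoing the rescaling proves (R).

*Case $m=1$.* Take $\epsilon=\eta^4$, $\kappa=\eta^{-7}$ and $\mathcal W=\{|H|<\eta^{13}P,\ \eta^{-3/4}<\lambda<\eta^{-5/4}\}$. The first step has $t\sim1/\lambda$ and $E\sim1/\lambda^2$, while $\varrho H=o(\epsilon E)$. Hence $P_+-P\sim-1/\lambda$ and $\sigma\sim H_+\sim\epsilon/\lambda^2$. Since $\kappa\epsilon/\lambda^2\ge\eta^{-1/2}$, we obtain $\lambda_+\sim\kappa H_+\to\infty$. The next four steps are as follows.

| Step | $t$ | $E$ | $P_+-P$ | $H_+$ | $\sigma$ | Next parameter |
|---|---|---|---|---|---|---|
| 2 | $\sim1$ | $\sim1/2$ | $\sim1/2$ | $\sim-1$ | $\asymp\eta^{-4}$ | $\varrho_+\asymp\eta^4$ |
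| 3 | $<0$ | $0$ | $\asymp-\eta^7$ | $\asymp\eta^4$ | $\asymp\eta^{-18}$ | $\varrho_+\asymp\eta^{18}$ |
| 4 | $\asymp\eta^4$ | $\asymp\eta^8$ | $\asymp-\eta^7$ | $\asymp\eta^{12}$ | $\asymp\eta^{-10}$ | $\varrho_+\asymp\eta^{10}$ |
| 5 | $\asymp\eta^7$ | $\asymp\eta^{14}$ | $\asymp-\eta^7$ | $\asymp\eta^{18}$ | $\asymp\eta^6$ | $\lambda_+\asymp\eta^{-1}$ |

After five steps the state lies in $\mathcal W$ and $P\sim3/2$, which proves (R).

Fix a small $\epsilon$. Every $\lambda_1\in(1,\kappa)$ is produced by some $\mathbf x_0$ near $\mathbf x_1$, so the starting pairs with state in $\mathcal W$ form a nonempty open cone. By (R) and homogeneity, their iterates grow geometrically along an arithmetic progression. Since $\|\mathbf x_{k+1}\|\le c\|\mathbf x_k\|$, the whole sequence grows geometrically.

Finally, the starting states in (R) form a compact set. By Lemma 2.1, for a general $f$, every state in $\mathcal W$ with $P$ sufficiently small returns to $\mathcal W$ with $P$ multiplied by more than $5/4$. Here the coordinates are measured from $\mathbf x^*$. Such runs leave a fixed neighborhood of $\mathbf x^*$. □

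## 8 Conclusions

Nondegeneracy is what makes the local convergence of unit-step AS_CBB independent of conditioning. Under the strong second-order sufficient condition alone, local convergence is guaranteed for all cycle lengths and dimensions exactly up to condition number 2. On model problems with $\kappa\ge2$, the worst factor for long cycles tends to $\kappa-1$. This is the factor of the gradient method with the constant stepsize $1/\lambda_{\min}(\mathbf A)$, so in the worst case the BB update gives no protection against an overly long step. For every cycle length, including the value $m=4$ used in the experiments of [8], one degenerate bound can cause divergence on an open set.

These results do not conflict with the global convergence theorems of [8], which use a line search. They show that the line search cannot in general be switched off near a degenerate solution. We have not determined the threshold for a fixed cycle length or a fixed dimension. By Theorems 3.1 and 7.1, it is finite and at least 2 for every $m\ge1$ and $n\ge2$.

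## References

1. Barzilai, J., Borwein, J.M.: Two point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Bousselmi, N., Hendrickx, J.M., Glineur, F.: Interpolation conditions for linear operators and applications to performance estimation problems. arXiv:2302.08781 (2023)
3. Dai, Y.H., Fletcher, R.: Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming. Numer. Math. **100**, 21–47 (2005)
4. Dai, Y.H., Hager, W.W., Schittkowski, K., Zhang, H.: The cyclic Barzilai–Borwein method for unconstrained optimization. IMA J. Numer. Anal. **26**, 604–627 (2006)
5. Friedlander, A., Martínez, J.M., Molina, B., Raydan, M.: Gradient method with retards and generalizations. SIAM J. Numer. Anal. **36**, 275–289 (1999)
6. Gonzalez-Lima, M.D., Hager, W.W., Zhang, H.: An affine-scaling interior-point method for continuous knapsack constraints with application to support vector machines. SIAM J. Optim. **21**, 361–390 (2011)
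7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
8. Hager, W.W., Mair, B.A., Zhang, H.: An affine-scaling interior-point CBB method for box-constrained optimization. Math. Program. **119**, 1–32 (2009)
9. Hager, W.W., Zhang, H.: An affine scaling method for optimization problems with polyhedral constraints. Comput. Optim. Appl. **59**, 163–183 (2014)
10. Heinkenschloss, M., Ulbrich, M., Ulbrich, S.: Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption. Math. Program. **86**, 615–635 (1999)
11. Yang, S., Yuan, Y.-X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
12. Yang, S., Yuan, Y.-X.: R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100 (2026)
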